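\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{Block $\alpha$-circulant preconditioned MINRES with a mesh-independent $\alpha$
for the implicit leap-frog wave scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
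We study the minimal residual (MINRES) method for the symmetrized all-at-once system of the
implicit leap-frog scheme for wave equations, with $n\ge6$ time steps of size $\tau$ and a
symmetric positive semidefinite spatial matrix. Lin and Hon proved that their absolute value
block $\alpha$-circulant (ABAC) preconditioner attains any prescribed rate $\nu\in(0,1)$ if
$\alpha\le\min\{\nu^2/c_1,1/2\}$, where $c_1$ blows up under mesh refinement. We remove this
dependence on the mesh. For even $n$, we construct a symmetric positive definite preconditioner
from two block $\alpha$-circulant solves of half length, and prove that it attains the rate $\nu$
for every $\alpha\in(0,\nu^2)$. Odd $n$ is handled by adding one time level. Neither a matrix
square root nor a spatial diagonalization is needed, so variable coefficients are covered. For the
ABAC preconditioner itself, we show that $c_1$ can be replaced by $4\sqrt n$. This order is sharp:
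for a fixed final time, spatial discretizations whose eigenvalues converge to those of the
differential operator, and $\alpha$ bounded away from $1$, its worst-case convergence is
mesh-independent if and only if $\alpha=\mathcal O(\sqrt\tau)$. All results assume exact
arithmetic and exact application of the preconditioners.
\end{abstract}

\noindent\textbf{Keywords:} block Toeplitz matrix; MINRES; wave equations; parallel-in-time
preconditioning; saddle point matrix; Legendre polynomials

\noindent\textbf{Mathematics Subject Classification:} 15B05; 65F08; 65F10; 65M22

\section{Introduction}\label{sec:intro}

An all-at-once method collects every time level of an evolutionary equation in one linear system
and obtains parallelism in time from the preconditioner. McDonald, Pestana and Wathen \cite{MPW}
used block circulant matrices for this purpose, and block $\alpha$-circulant matrices have since
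become a standard choice; see the survey \cite{ParaDiag}. For wave equations, Liu and Wu
\cite{LiuWu} determined the eigenvalues of the resulting preconditioned matrix. Wu, Zhou and Zhou
\cite{WZZ} derived robust convergence of the stationary iteration from the stability of the time
integrator. For GMRES, Lin and Ng \cite{LinNg} proved a mesh-independent rate for heat equations
when $\alpha=\mathcal O(\sqrt\tau)$. The recent GMRES theory of Lin, Li and Hon \cite{LLH} treats
general block lower triangular Toeplitz systems. Its admissible $\alpha$ also depends on the
matrix, and its explicit criteria do not cover wave equations.

Reversing the order of the equations makes the all-at-once system symmetric \cite{PW,MPW}. MINRES
can then be used, with its short recurrences, provided that the preconditioner is symmetric
positive definite (SPD). An absolute value block circulant preconditioner was proposed in
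\cite{MPW}, and sine transform based ones in \cite{HFDS,HS}. The clustering results of
\cite{MPW,HFDS} allow a number of outliers that grows with the number of spatial unknowns. Lin and
Hon \cite{LinHon} introduced the absolute value block $\alpha$-circulant (ABAC) preconditioner and
obtained a mesh-independent MINRES rate for wave equations. Theirs is the closest earlier result.
The analysis of the ABAC preconditioner in \cite{LLHW} needs an assumption that fails for wave
equations, and the optimal MINRES solver of \cite{CMS} concerns a variational formulation of
parabolic problems.

The rate in \cite{LinHon} is obtained by letting $\alpha$ tend to zero with the mesh sizes. This
matters because the transform that diagonalizes an $\alpha$-circulant matrix has a condition
number close to $1/\alpha$. The present work has two objectives. The first is to construct an SPD
preconditioner for the same system for which $\alpha$ can be fixed. The second is to determine how
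small $\alpha$ has to be for the ABAC preconditioner.

Our model problem is
\begin{equation}\label{eq:wave}
u_{tt}=\nabla\cdot(a\nabla u)+f\ \text{ in }\Omega\times(0,T],\qquad
u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\psi_0,\qquad u_t(\cdot,0)=\psi_1,
\end{equation}
where $a>0$ does not depend on time. Let $K\in\mathbb R^{m\times m}$ discretize
$-\nabla\cdot(a\nabla)$ on a grid of size $h$, let $\tau=T/n$, and put $L=I_m+\frac{\tau^2}{2}K$.
\emph{Throughout, $K$ is symmetric positive semidefinite and $n\ge6$.} For $N\ge3$, define the
matrices with $N\times N$ blocks
\[
\cT_N=\begin{bmatrix}L\\-2I_m&L\\L&-2I_m&L\\&\ddots&\ddots&\ddots\\&&L&-2I_m&L\end{bmatrix},
\qquad
\cB_N=\begin{bmatrix}0&\cdots&0&L&-2I_m\\0&\cdots&0&0&L\\0&\cdots&0&0&0\\
\vdots&&&&\vdots\\0&\cdots&0&0&0\end{bmatrix}.
\]
The block $\alpha$-circulant matrix of \cite{LiuWu} is $\cC_{\alpha,N}=\cT_N+\alpha\cB_N$.

The implicit leap-frog scheme used in \cite{LiuWu,LinHon} reads $\cT_n\bu=\bb$, where
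\begin{equation}\label{eq:rhs}
\bb_1=\Psi_0+\tau\Psi_1+\tfrac{\tau^2}{2}\mathbf f^{(0)},\qquad
\bb_2=-L\Psi_0+\tau^2\mathbf f^{(1)},\qquad
\bb_j=\tau^2\mathbf f^{(j-1)}\quad(3\le j\le n),
\end{equation}
and $\Psi_0,\Psi_1,\mathbf f^{(j)}$ are the grid values of $\psi_0,\psi_1,f(\cdot,j\tau)$. Let
$Y_N$ be the anti-identity matrix and $\cY_N=Y_N\otimes I_m$. Since $\cY_N\cT_N=\cT_N^T\cY_N$, the
equivalent system
\begin{equation}\label{eq:sys}
\cY_n\cT_n\bu=\cY_n\bb
\end{equation}
is symmetric. We write $\br_k=\cY_n(\bb-\cT_n\bu_k)$ for the residual of the $k$th MINRES iterate,
and $\|\bz\|_P=(\bz^TP\bz)^{1/2}$ for an SPD matrix $P$.

The ABAC preconditioner is
$\cP_\alpha=(\cC_{\alpha,n}^{1/2})^T\cC_{\alpha,n}^{1/2}$, with the principal square root. The main
result of Lin and Hon \cite[Theorem 13]{LinHon} states that, for positive definite $K$ and
$\nu\in(0,1)$,
\begin{equation}\label{eq:LH}
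\|\br_k\|_{\cP_\alpha^{-1}}\le2\nu^{k-1}\|\br_0\|_{\cP_\alpha^{-1}}
\qquad\text{if}\qquad 0<\alpha\le\min\Big\{\frac{\nu^2}{c_1},\frac12\Big\},
\end{equation}
where
\[
c_1=\Big(1+\sqrt{1+\|L\|_2^2}\Big)\sup_{0<\alpha\le1/2}\|\cC_{\alpha,n}^{-1/2}\|_2^2 .
\]
(The residual norm is written there as $\|\cP_\alpha^{-1}\br_k\|_2$. We use the norm that MINRES
minimizes, to which the underlying estimate, Lemma~\ref{lem:minres} below, refers.) For standard
discretizations, $c_1$ is at least of order $\tau^{-2}+h^{-2}$; see Remark~\ref{rem:c1}.

Our construction starts from the observation that, for $n=2q$, splitting the time interval at its
midpoint turns \eqref{eq:sys} into a saddle point system:
\begin{equation}\label{eq:saddle}
\cT_n=\begin{bmatrix}\cT_q&0\\ \cB_q&\cT_q\end{bmatrix},\qquad
\cY_n\cT_n=\begin{bmatrix}\cY_q\cB_q&\cY_q\cT_q\\ \cY_q\cT_q&0\end{bmatrix}.
\end{equation}
If $n$ is odd, we append one time level with zero right-hand side. This does not change the first
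$n$ levels of the solution. Given $\alpha\in(0,1)$, choose $\eps$ such that
\begin{equation}\label{eq:eta}
0<\eps\le1,\qquad \eta:=\alpha(1+2\eps)<1.
\end{equation}
Put $\delta=\eps/q$, $\rho=q/\eps^2$ and $\omega=4\rho/\alpha$, and define the weight
\[
\cW=\omega\begin{bmatrix}W_0&0\\0&\rho I_{(q-2)m}\end{bmatrix},\qquad
W_0=\begin{bmatrix}I_m&L^{-1}\\L^{-1}&(1+\delta^2)I_m\end{bmatrix}.
\]
It is SPD because $\|L^{-1}\|_2\le1$. It measures the first two levels of a right-hand side, which
carry the initial data, in a discrete energy norm. We propose the \emph{split block
$\alpha$-circulant preconditioner}
\begin{equation}\label{eq:M}
\cM_\alpha=\begin{bmatrix}\cC_{\alpha,q}^T\,\cW\,\cC_{\alpha,q}&0\\
0&\cY_q\cW^{-1}\cY_q\end{bmatrix}.
\end{equation}

We prove the following.
\begin{itemize}
\item With $\cM_\alpha$ and a suitable $\eps$ depending only on $\alpha$ and $\nu$, the bound in
\eqref{eq:LH} holds for every $\alpha\in(0,\nu^2)$, whatever $\tau$, $T$ and $K$ are
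(Theorem~\ref{thm:main}). The space-time error obeys a mesh-independent bound as well
(Corollary~\ref{cor:error}).
\item With $\cP_\alpha$, the bound in \eqref{eq:LH} holds for every
$\alpha\in(0,\nu^2/(4\sqrt n)]$, whatever $K$ is (Theorem~\ref{thm:abac}).
\item Suppose that $T$ is fixed, that the eigenvalues of $K$ converge under refinement to an
unbounded sequence, and that $\alpha$ stays away from $1$. Then $\cP_\alpha$ has a
mesh-independent worst-case rate if and only if $\alpha\sqrt n$ stays bounded
(Theorem~\ref{thm:sharp}). A fixed $\alpha$ therefore requires a change of preconditioner.
\end{itemize}

\begin{remark}
Block diagonal preconditioning of saddle point matrices, and its interpretation as a choice of
norms, are classical \cite{RW,MGW,MW}. The use of stability to control the corner block of an
$\alpha$-circulant matrix follows the principle of \cite{WZZ}. To our knowledge, the use of
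\eqref{eq:saddle} together with the weight $\cW$ is new, and no earlier $\alpha$-circulant
preconditioner for \eqref{eq:sys} has a proved mesh-independent MINRES rate for fixed $\alpha$.
\end{remark}

Section~\ref{sec:main} contains the analysis and the implementation. Section~\ref{sec:examples}
evaluates the bounds for the test problems of \cite{LinHon}, and Section~\ref{sec:concl}
concludes. One estimate on Legendre polynomials is proved in the appendix.

\section{Main results}\label{sec:main}

We first reduce the problem to scalar blocks, and then analyze $\cM_\alpha$ and $\cP_\alpha$ in
turn.

\subsection{Preliminaries for the convergence analysis}

\begin{lemma}[{see \cite[Section 4.2.4 and Theorem 4.14]{ESW}}]\label{lem:minres}
Let $A$ be real symmetric and nonsingular, and let $P$ be SPD. The residuals of MINRES for $A$ with
the preconditioner $P$ satisfy
\[
\|\br_k\|_{P^{-1}}=\min_{\deg \chi\le k,\ \chi(0)=1}
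\|\chi(P^{-1/2}AP^{-1/2})P^{-1/2}\br_0\|_2 .
\]
If every eigenvalue $\mu$ of $P^{-1}A$ satisfies $0<\mu_-\le|\mu|\le\mu_+$, then
\[
\|\br_k\|_{P^{-1}}\le
2\Big(\frac{\mu_+-\mu_-}{\mu_++\mu_-}\Big)^{\lfloor k/2\rfloor}\|\br_0\|_{P^{-1}} .
\]
\end{lemma}

All blocks of the matrices in Section~\ref{sec:intro} are functions of $L$. An orthogonal
diagonalization of $L$, followed by a permutation, therefore splits each of these matrices into a
direct sum over the eigenvalues $\lambda\ge1$ of $L$. We call each summand a \emph{mode}, and write
\[
x=1/\lambda=\cos\theta,\qquad s=\sin\theta,\qquad 0\le\theta<\pi/2 .
\]
If $s=0$, the quotient $\sin(j\theta)/s$ means $j$. In all cases $|\sin(j\theta)/s|\le j$ for
$j\ge0$.

On a mode, $\cT_N$ and $\cB_N$ become $\lambda T_N$ and $\lambda B_N$. Here $T_N$ is the lower
triangular Toeplitz matrix with first column $(1,-2x,1,0,\dots,0)^T$. With the unit vectors $e_j$
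and $\hat e=e_2-xe_1$, we have
\begin{equation}\label{eq:B}
B_Nz=(z_{N-1}-xz_N)e_1+z_N\hat e,\qquad B_NY_N=e_1\hat e^T+\hat ee_1^T .
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:Tinv}
T_N^{-1}e_1=\big(\sin(j\theta)/s\big)_{j=1}^N,\qquad
T_N^{-1}\hat e=\big(-\cos(j\theta)\big)_{j=1}^N .
\end{equation}

\subsection{Convergence analysis for the proposed preconditioner}

In this subsection, $n=2q$ and \eqref{eq:eta} holds. The key step is an energy estimate.

\begin{lemma}\label{lem:energy}
For every $\bz\in\mathbb R^{mq}$,
\begin{description}
\item[(a)] $\|\cB_q\bz\|_{\cW}\le(1+\eps)\|\cT_q\bz\|_{\cW}$;
\item[(b)] $|\bz^T\cY_q\cB_q\bz|\le\alpha\eps\|\cT_q\bz\|_{\cW}^2$;
\item[(c)] $\|\bz\|_2^2\le\alpha q^2\|\cT_q\bz\|_{\cW}^2$.
\end{description}
\end{lemma}

\begin{proof}
It suffices to consider one mode. Since $\lambda\ge1$, we may also replace $\lambda T_q$ and
$\lambda B_q$ by $T_q$ and $B_q$. Put $d=(s^2+\delta^2)^{1/2}\ge\delta$. On this mode the weighted
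norm is
\begin{equation}\label{eq:Wnorm}
\|y\|_W^2=\omega\Big[(y_1+xy_2)^2+d^2y_2^2+\rho\sum_{j=3}^qy_j^2\Big].
\end{equation}

Let $y=T_qz$, $z_0=z_{-1}=0$ and $\xi_j=(xz_j-z_{j-1},\,dz_j)^T\in\mathbb R^2$. The recurrence
$z_{j+1}=2xz_j-z_{j-1}+y_{j+1}$ takes the form $\xi_{j+1}=G(\xi_j+y_{j+1}e_1)$, where
\[
G=\begin{bmatrix}x&-s^2/d\\ d&x\end{bmatrix},\qquad
G^j=\begin{bmatrix}\cos j\theta&-(s/d)\sin j\theta\\ d\sin(j\theta)/s&\cos j\theta\end{bmatrix}.
\]
As $\xi_0=0$ and $G^{-1}e_1=(x,-d)^T$, we obtain
\begin{equation}\label{eq:duhamel}
\xi_j=G^j\begin{bmatrix}y_1+xy_2\\-dy_2\end{bmatrix}+\sum_{l=3}^jy_lG^{j+1-l}e_1,
\qquad 2\le j\le q.
\end{equation}

Let $\kappa=\|G^j\|_2$ with $j\le q$. Since $\det G=1$, the singular values of $G^j$ are $\kappa$
and $1/\kappa$. Hence
\[
(\kappa-\kappa^{-1})^2=\|G^j\|_F^2-2
=\Big(\frac{\sin j\theta}{s}\Big)^2\frac{\delta^4}{d^2}\le q^2\delta^2=\eps^2 .
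\]
Thus $\kappa\le\eps/2+(1+\eps^2/4)^{1/2}\le1+\frac58\eps$, and
$\kappa^2\le1+\eps\kappa\le1+\eps+\frac58\eps^2$. Moreover,
\[
\sum_{l=1}^{q-2}\|G^le_1\|_2^2
=\sum_{l=1}^{q-2}\Big[1+\delta^2\Big(\frac{\sin l\theta}{s}\Big)^2\Big]
\le q+\frac{\delta^2q^3}{3}=\rho\Big(\eps^2+\frac{\eps^4}{3}\Big).
\]
The Cauchy--Schwarz inequality applied to \eqref{eq:duhamel} now gives
\begin{equation}\label{eq:state}
\omega\|\xi_j\|_2^2\le\Big(1+\eps+\frac58\eps^2+\eps^2+\frac13\eps^4\Big)\|y\|_W^2
\le(1+\eps)^2\|y\|_W^2,\qquad 2\le j\le q,
\end{equation}
where we used $\eps\le1$ and $\frac58+\frac13<1$.

By \eqref{eq:B} and \eqref{eq:Wnorm}, $\|B_qz\|_W^2=\omega\|\xi_q\|_2^2$, which proves (a). Part
(b) follows from
\[
|z^TY_qB_qz|=2|z_q|\,|z_{q-1}-xz_q|\le\frac{\|\xi_q\|_2^2}{d}
\le\frac{4}{\omega\delta}\|y\|_W^2=\alpha\eps\|y\|_W^2 .
\]
Finally, \eqref{eq:state} gives $z_j^2\le4(\omega\delta^2)^{-1}\|y\|_W^2=\alpha q\|y\|_W^2$ for
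$j\ge2$. The same bound holds for $j=1$, because
$z_1^2=y_1^2\le(1+x^2/d^2)\,\omega^{-1}\|y\|_W^2$. Summing over $j$ proves (c).
\end{proof}

The next lemma locates the whole preconditioned spectrum. As in \cite{RW}, we eliminate one block
of an eigenvector to obtain a scalar quadratic equation.

\begin{lemma}\label{lem:spec}
The matrix $\cM_\alpha$ is SPD, and the eigenvalues of $\cM_\alpha^{-1}\cY_n\cT_n$ lie in
\[
\Big[-\frac1{1-\eta},-\frac1{1+\eta}\Big]\cup\Big[\frac1{1+\eta},\frac1{1-\eta}\Big].
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:energy}(a),
\begin{equation}\label{eq:CT}
\big|\,\|\cC_{\alpha,q}\bz\|_{\cW}-\|\cT_q\bz\|_{\cW}\big|\le\alpha(1+\eps)\|\cT_q\bz\|_{\cW}.
\end{equation}
Since $\alpha(1+\eps)<1$ and $\cT_q$ is nonsingular, so is $\cC_{\alpha,q}$. Hence $\cM_\alpha$ is
SPD.

Let $\mu$ be an eigenvalue. It is real and nonzero, so we may put $t=1/\mu$. By \eqref{eq:saddle},
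a real eigenvector $(\bz,\bz')$ satisfies
\[
\cY_q\cB_q\bz+\cT_q^T\cY_q\bz'=\mu\,\cC_{\alpha,q}^T\cW\cC_{\alpha,q}\bz,\qquad
\cY_q\cT_q\bz=\mu\,\cY_q\cW^{-1}\cY_q\bz' .
\]
The second equation gives $\cY_q\bz'=t\,\cW\cT_q\bz$. In particular $\bz\neq0$, and we normalize
$\|\cT_q\bz\|_{\cW}=1$. Multiplying the first equation by $t\bz^T$ yields
\[
t^2+\beta t=g^2,\qquad \beta:=\bz^T\cY_q\cB_q\bz,\qquad g:=\|\cC_{\alpha,q}\bz\|_{\cW}.
\]
Therefore $\big||t|-g\big|=|\beta|\,|t|/(|t|+g)\le|\beta|$. Lemma~\ref{lem:energy}(b) and
\eqref{eq:CT} then give
\[
\big||t|-1\big|\le|\beta|+|g-1|\le\alpha\eps+\alpha(1+\eps)=\eta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge6$ be even, let $K$ be symmetric positive semidefinite, and let $\tau>0$. Let
$\alpha\in(0,1)$ and $\eps\in(0,1]$ satisfy $\eta=\alpha(1+2\eps)<1$. Then, for every initial
guess, MINRES for \eqref{eq:sys} with the preconditioner $\cM_\alpha$ satisfies
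\[
\|\br_k\|_{\cM_\alpha^{-1}}\le2\,\eta^{\lfloor k/2\rfloor}\|\br_0\|_{\cM_\alpha^{-1}},
\qquad k\ge1 .
\]
In particular, for any $\nu\in(0,1)$ and any $\alpha\in(0,\nu^2)$, the choice
$\eps=\min\{1,(\nu^2-\alpha)/(2\alpha)\}$ gives
\[
\|\br_k\|_{\cM_\alpha^{-1}}\le2\nu^{k-1}\|\br_0\|_{\cM_\alpha^{-1}},\qquad k\ge1 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:spec}, Lemma~\ref{lem:minres} applies with $\mu_\pm=1/(1\mp\eta)$, and
$(\mu_+-\mu_-)/(\mu_++\mu_-)=\eta$. The stated $\eps$ gives $\eta\le\nu^2$, and
$2\lfloor k/2\rfloor\ge k-1$.
\end{proof}

The norm in Theorem~\ref{thm:main} depends on the mesh. We show next that this does not hide a
loss in the error. Define a discrete energy norm $D$ of the data by
\[
D^2=\|\Psi_0\|_2^2+\Psi_0^TKL\Psi_0+\|\Psi_1\|_2^2+\tau\sum_{j=0}^{n-1}\|\mathbf f^{(j)}\|_2^2 .
\]

\begin{corollary}\label{cor:error}
In the setting of Theorem~\ref{thm:main}, let $\bb$ be given by \eqref{eq:rhs} and let $\bu_0=0$.
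Then
\[
\sqrt\tau\,\|\bu-\bu_k\|_2\le\frac{C_T}{\alpha\eps^4}\,\eta^{\lfloor k/2\rfloor}D,
\]
where $C_T$ depends only on the final time $T$.
\end{corollary}

\begin{proof}
Put $R=\omega\rho=n^2/(\alpha\eps^4)$. We claim that $\|\cM_\alpha^{-1}\|_2\le R$. For the second
block this follows from $\|W_0\|_2\le2+\delta^2\le3\le\rho$. For the first block, note that
$1-\alpha(1+\eps)>\alpha\eps$. Lemma~\ref{lem:energy}(c) and \eqref{eq:CT} therefore give
\[
\|\bz\|_2^2\le\frac{q^2}{\alpha\eps^2}\|\cC_{\alpha,q}\bz\|_{\cW}^2
\le R\,\|\cC_{\alpha,q}\bz\|_{\cW}^2 .
\]
By the claim, Lemma~\ref{lem:spec} and Theorem~\ref{thm:main},
\[
\|\bu-\bu_k\|_2\le\sqrt R\,\|\bu-\bu_k\|_{\cM_\alpha}
\le\sqrt R\,(1+\eta)\|\br_k\|_{\cM_\alpha^{-1}}
\le4\sqrt R\,\eta^{\lfloor k/2\rfloor}\|\br_0\|_{\cM_\alpha^{-1}} .
\]
The second half of $\br_0=\cY_n\bb$ is the first half of $\bb$ in reverse order. Hence
\begin{equation}\label{eq:r0}
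\|\br_0\|_{\cM_\alpha^{-1}}^2\le
R\Big[\rho^{-1}\|(\bb_1,\bb_2)\|_{W_0}^2+\sum_{j=3}^n\|\bb_j\|_2^2\Big].
\end{equation}
The contribution of $\Psi_0$ to $(\bb_1,\bb_2)$ satisfies
\[
\|(\Psi_0,-L\Psi_0)\|_{W_0}^2=\delta^2\|\Psi_0\|_2^2+(1+\delta^2)\Psi_0^T(L^2-I_m)\Psi_0
\le\frac{4\tau^2}{T^2}\|\Psi_0\|_2^2+2\tau^2\Psi_0^TKL\Psi_0 .
\]
The remaining part of $(\bb_1,\bb_2)$ is
$(\tau\Psi_1+\frac{\tau^2}2\mathbf f^{(0)},\tau^2\mathbf f^{(1)})$. Since $\|W_0\|_2\le3$ and
$\rho^{-1}\le2\tau/T$, the bracket in \eqref{eq:r0} is at most $C_T'\tau^3D^2$, with $C_T'$
depending only on $T$. The result follows from $R\tau^2=T^2/(\alpha\eps^4)$.
\end{proof}

\begin{remark}
No choice of SPD weight in \eqref{eq:M} makes Lemma~\ref{lem:spec} valid for all $q$ and $L$ with
$\eta<\alpha$. Indeed, $\cM_\alpha^{-1}\cY_n\cT_n$ is similar to a symmetric matrix
$\big[\begin{smallmatrix}*&X^T\\X&0\end{smallmatrix}\big]$ with
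$X=\cW^{1/2}\cT_q\cC_{\alpha,q}^{-1}\cW^{-1/2}$, and the inverse of this matrix contains the block
$X^{-1}$. So $\max|\mu|\ge\|X\|_2$ and $\max|\mu|^{-1}\ge\|X^{-1}\|_2$. By \eqref{eq:B} and
\eqref{eq:Tinv}, $X^{-1}$ has the eigenvalues $1-\alpha e^{\pm\mathrm iq\theta}$, as found in
\cite{LiuWu}. For $q\ge5$, both $q\theta=\pi$ and $q\theta=2\pi$ can occur, and then
$\min|\mu|\le1/(1+\alpha)$ and $\max|\mu|\ge1/(1-\alpha)$.
\end{remark}

\subsection{Sharp convergence analysis for the ABAC preconditioner}

We now turn to $\cP_\alpha$, with $\alpha\in(0,1)$ and $n$ of either parity. Put
\[
\gamma=\frac{\alpha\sqrt{8n}}{(1-\alpha)^2}.
\]
Let $Z$ be the $\alpha$-circulant shift, given by $Ze_j=e_{j+1}$ for $j<n$ and $Ze_n=\alpha e_1$.
Then $Z^n=\alpha I$ and $Z^TY_n=Y_nZ$. On a mode, $\cC_{\alpha,n}$ becomes $\lambda C$, where
\[
C=T_n+\alpha B_n=p(Z),\qquad
p(\zeta)=1-2x\zeta+\zeta^2=(1-e^{\mathrm i\theta}\zeta)(1-e^{-\mathrm i\theta}\zeta).
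\]
For $|\zeta|<1$ both factors have positive real part, so $p(\zeta)\notin(-\infty,0]$. The principal
branch of $p^{-1/2}$ is thus analytic in the unit disc, where it is the generating function of the
Legendre polynomials $P_l$. The spectral radius of $Z$ is less than $1$, and so
\begin{equation}\label{eq:S}
S:=C^{-1/2}=\sum_{l\ge0}P_l(x)Z^l,\qquad S^TY_n=Y_nS .
\end{equation}
Define $v=Se_1$ and $w=S\hat e=(Z-xI)v$.

Lin and Hon \cite{LinHon} write the preconditioned matrix as an orthogonal matrix plus a
perturbation. The next lemma makes this perturbation explicit, and does the same for the inverse.

\begin{lemma}\label{lem:H}
On each mode, $\cP_\alpha^{-1}\cY_n\cT_n$ is similar to the symmetric matrix
\[
H=Y_n-\alpha(vw^T+wv^T).
\]
Moreover,
\[
Y_nH^{-1}Y_n=Y_n+\alpha(1-\alpha\cos n\theta)(vw^T+wv^T)
+\alpha^2\,\frac{\sin n\theta}{s}\,(ww^T-s^2vv^T).
\]
\end{lemma}

\begin{proof}
The preconditioned matrix is $SS^TY_nT_n=(SY_n)(ST_n)$, which is similar to $H:=ST_nSY_n$. Since
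$T_n=C-\alpha B_n$ and $SY_n=Y_nS^T$, we have $H=Y_n-\alpha SB_nY_nS^T$. The first formula now
follows from \eqref{eq:B}.

Next, $S^{-1}=SC=CS$ and $CT_n^{-1}C=C+\alpha B_n+\alpha^2B_nT_n^{-1}B_n$. Hence
\[
Y_nH^{-1}Y_n=S\,CT_n^{-1}C\,SY_n
=Y_n+S\big(\alpha B_nY_n+\alpha^2B_nT_n^{-1}B_nY_n\big)S^T .
\]
By \eqref{eq:B} and \eqref{eq:Tinv},
\[
B_nT_n^{-1}e_1=-\cos(n\theta)\,e_1+\frac{\sin n\theta}{s}\,\hat e,\qquad
B_nT_n^{-1}\hat e=-s\sin(n\theta)\,e_1-\cos(n\theta)\,\hat e .
\]
Inserting these and $B_nY_n=e_1\hat e^T+\hat ee_1^T$ gives the second formula.
\end{proof}

\begin{lemma}\label{lem:vw}
On each mode,
\begin{description}
\item[(a)] $v_{l+1}=\sum_{i\ge0}\alpha^iP_{l+in}(x)$ for $0\le l<n$, and
\[
\|v\|_\infty\le\frac1{1-\alpha},\qquad \|w+xe_1\|_\infty\le\frac{s}{1-\alpha};
\]
\item[(b)] $\|w\|_2^2+s^2\|v\|_2^2\le(1+2s\sqrt n)/(1-\alpha)^2$;
\item[(c)] $2\alpha\|v\|_2\|w\|_2\le\gamma$.
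\end{description}
\end{lemma}

The proof is given in Appendix~\ref{app}.

\begin{theorem}\label{thm:abac}
Let $n\ge6$, let $K$ be symmetric positive semidefinite, and let $\alpha\in(0,1)$. Every eigenvalue
$\mu$ of $\cP_\alpha^{-1}\cY_n\cT_n$ satisfies
\[
\max\{1-\gamma,\,(1+\gamma)^{-2}\}\le|\mu|\le1+\gamma .
\]
Consequently, MINRES for \eqref{eq:sys} with the preconditioner $\cP_\alpha$ satisfies
\[
\|\br_k\|_{\cP_\alpha^{-1}}\le
2\Big(\min\Big\{\gamma,\frac{(1+\gamma)^3-1}{(1+\gamma)^3+1}\Big\}\Big)^{\lfloor k/2\rfloor}
\|\br_0\|_{\cP_\alpha^{-1}} .
\]
In particular, if $\nu\in(0,1)$ and $\alpha\le\nu^2/(4\sqrt n)$, then
$\|\br_k\|_{\cP_\alpha^{-1}}\le2\nu^{k-1}\|\br_0\|_{\cP_\alpha^{-1}}$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:H} and \ref{lem:vw}(c) give $\|H-Y_n\|_2\le\gamma$. Since $Y_n$ has the eigenvalues
$\pm1$, Weyl's inequality gives $1-\gamma\le|\mu|\le1+\gamma$. For the inverse, note that
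\[
\Big|\frac{\sin n\theta}{s}\Big|(1+2s\sqrt n)\le n+2\sqrt n\le2n .
\]
Lemmas~\ref{lem:H} and \ref{lem:vw}(b),(c) thus yield
\[
\|H^{-1}\|_2\le1+2\gamma+\frac{2n\alpha^2}{(1-\alpha)^2}\le(1+\gamma)^2 .
\]
The residual bound follows from Lemma~\ref{lem:minres}. If $\alpha\le\nu^2/(4\sqrt n)$, then
$\alpha\le1/8$ and $\gamma\le\frac{\sqrt8}{4}\cdot\frac{64}{49}\,\nu^2<\nu^2$.
\end{proof}

We now show that the scale $\alpha\sim n^{-1/2}$ cannot be exceeded. Fix $T$, and consider spatial
matrices $K^{(n)}$ for an unbounded set of values of $n$, such that
\begin{equation}\label{eq:conv}
\text{for each $j$, the $j$th smallest eigenvalue of $K^{(n)}$ has a finite limit $\sigma_j$,
and $\sigma_j\to\infty$.}
\end{equation}
For example, \eqref{eq:conv} holds for the central difference Laplacian on a box whenever $h\to0$,
with no relation required between $h$ and $\tau$.

\begin{theorem}\label{thm:sharp}
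Let $T$ be fixed, assume \eqref{eq:conv}, and let $0<\alpha_n\le\bar\alpha<1$. For MINRES with the
preconditioner $\cP_{\alpha_n}$, put
\[
\varrho_k(n)=\sup_{\br_0\ne0}
\frac{\|\br_k\|_{\cP_{\alpha_n}^{-1}}}{\|\br_0\|_{\cP_{\alpha_n}^{-1}}}.
\]
\begin{description}
\item[(a)] If $\alpha_n\sqrt n\to\infty$, then $\varrho_k(n)\to1$ for every fixed $k$.
\item[(b)] There exist $\Gamma>0$ and $\nu\in(0,1)$ with $\varrho_k(n)\le\Gamma\nu^k$ for all $k$
and $n$ if and only if $\sup_n\alpha_n\sqrt n<\infty$.
\end{description}
\end{theorem}

\begin{proof}
(a) We have $\varrho_k(n)\le1$. It suffices to show that every subsequence has a further
subsequence along which $\varrho_k(n)\to1$. We may therefore assume that
$\alpha_n\to\alpha_*\in[0,\bar\alpha]$.

\emph{Step 1: each fixed mode has a large eigenvalue.} Consider the mode of the $j$th smallest
eigenvalue of $K^{(n)}$. From $\cos\theta=1/\lambda$ and \eqref{eq:conv} we get
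$n\theta\to\phi_j:=T\sqrt{\sigma_j}$, so $s=\mathcal O(1/n)$. By Lemma~\ref{lem:vw}(a),
\[
\|w\|_2\to1,\qquad v^Tw=\mathcal O(1).
\]
Laplace's formula
$P_l(\cos\theta)=\frac1\pi\int_0^\pi(\cos\theta+\mathrm i\sin\theta\cos\varphi)^l\,d\varphi$
(see \cite{Szego}) shows that $P_l(\cos\theta)$ tends to the Bessel function value $J_0(t)$ when
$\theta\to0$ and $l\theta\to t$. Since $|P_l(x)|\le1$, Lemma~\ref{lem:vw}(a) and dominated
convergence give
\[
\frac{\|v\|_2^2}{n}
=\int_0^1\Big(\sum_{i\ge0}\alpha_n^iP_{\lfloor nt\rfloor+in}(x)\Big)^2dt
\ \longrightarrow\ \Phi_j:=\int_0^1F_j(t)^2\,dt,
\]
where $F_j(t)=\sum_{i\ge0}\alpha_*^iJ_0(\phi_j(t+i))$ and $0^0=1$. The largest eigenvalue of
$-(vw^T+wv^T)$ is $\|v\|_2\|w\|_2-v^Tw$, and $\|Y_n\|_2=1$. By Weyl's inequality and
$\alpha_n\sqrt n\to\infty$,
\begin{equation}\label{eq:large}
\frac{\lambda_{\max}(H)}{\alpha_n\sqrt n}\longrightarrow\sqrt{\Phi_j}.
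\end{equation}

\emph{Step 2: infinitely many of these limits are distinct.} The function $F_j$ is entire, because
$|J_0(\zeta)|\le e^{|\operatorname{Im}\zeta|}$. It is not identically zero, because
$F_j(0)-\alpha_*F_j(1)=1$. Hence $\Phi_j>0$. On the other hand, $\phi_j\to\infty$ and $J_0$ vanishes
at $+\infty$, so $\Phi_j\to0$ by dominated convergence. We can therefore choose $k$ modes with
distinct positive values of $\Phi_j$. Let $\mu_1,\dots,\mu_k$ be the largest eigenvalues of the
corresponding matrices $H$.

The number $\mu_0=1$ is also an eigenvalue. Indeed, the eigenspace of $Y_n$ for the eigenvalue $1$
has dimension at least $3$, so it contains a nonzero vector orthogonal to $v$ and $w$.

\emph{Step 3: MINRES stagnates.} We use the interpolation argument for worst-case residuals from
\cite{Greenbaum,LT}. For large $n$, the nodes $\mu_0,\dots,\mu_k$ are distinct. By
\eqref{eq:large}, their Lagrange basis polynomials $\ell_0,\dots,\ell_k$ satisfy
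\[
\ell_0(0)=\prod_{i=1}^k\frac{\mu_i}{\mu_i-1}\to1,\qquad
\ell_i(0)=\frac1{1-\mu_i}\prod_{l\ne0,i}\frac{\mu_l}{\mu_l-\mu_i}\to0\quad(1\le i\le k).
\]
Thus $\Lambda:=\sum_{i=0}^k|\ell_i(0)|\to1$. Let $\mathbf x_i$ be orthonormal eigenvectors of
$\cP_{\alpha_n}^{-1/2}\cY_n\cT_n\cP_{\alpha_n}^{-1/2}$ for the $\mu_i$. Choose $\br_0$ by
$\cP_{\alpha_n}^{-1/2}\br_0=\sum_i|\ell_i(0)|^{1/2}\mathbf x_i$, so that
$\|\br_0\|^2_{\cP_{\alpha_n}^{-1}}=\Lambda$. Every polynomial $\chi$ of degree at most $k$ with
$\chi(0)=1$ satisfies
\[
1=\Big(\sum_i\ell_i(0)\chi(\mu_i)\Big)^2\le\Lambda\sum_i|\ell_i(0)|\,\chi(\mu_i)^2 .
\]
By Lemma~\ref{lem:minres}, $\|\br_k\|^2_{\cP_{\alpha_n}^{-1}}\ge1/\Lambda$. Hence
$\varrho_k(n)\ge1/\Lambda\to1$.

(b) If $\alpha_n\sqrt n$ is bounded, then so is $\gamma$, and Theorem~\ref{thm:abac} provides
$\Gamma$ and $\nu$. Otherwise (a) applies along a subsequence, which rules out
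$\varrho_k(n)\le\Gamma\nu^k$ for any $k$ with $\Gamma\nu^k<1$.
\end{proof}

\begin{remark}\label{rem:c1}
We compare Theorem~\ref{thm:abac} with \eqref{eq:LH}. Since
$\|\cC_{\alpha,n}^{-1/2}\|_2^2\ge\|\cC_{\alpha,n}^{-1}\|_2$, letting $\alpha\to0$ gives
$c_1\ge\|L\|_2\|\cT_n^{-1}\|_2$. Under \eqref{eq:conv}, the lowest mode has
$\theta=\mathcal O(1/n)$. By \eqref{eq:Tinv}, the $j$th entry of the first column of the Toeplitz
matrix $T_n^{-1}$ is at least $2j/\pi$ as long as $j\theta\le\pi/2$. Testing the corresponding
leading block with the vector of ones shows that $\|\cT_n^{-1}\|_2$ is at least of order $n^2$. If
$\|K\|_2$ is of order $h^{-2}$, then $c_1$ is at least of order $\tau^{-2}+h^{-2}$. Thus
\eqref{eq:LH} requires $\alpha=\mathcal O(\min\{\tau^2,h^2\})$, while the exact condition for
$\cP_\alpha$ is $\alpha=\mathcal O(\sqrt\tau)$.
\end{remark}

\subsection{Implementation}

Each MINRES step needs one sparse product with $\cY_n\cT_n$ and one product with
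\[
\cM_\alpha^{-1}=\begin{bmatrix}\cC_{\alpha,q}^{-1}\cW^{-1}\cC_{\alpha,q}^{-T}&0\\
0&\cY_q\cW\cY_q\end{bmatrix}.
\]
Systems with $\cC_{\alpha,q}$ or its transpose are solved by the usual diagonalization in time
\cite{LiuWu,ParaDiag}:
\begin{description}
\item[Step 1.] Apply a diagonal scaling and a fast Fourier transform of length $q$ in time.
\item[Step 2.] Solve $q$ independent spatial systems with the matrices
$(1+\zeta_j^2)L-2\zeta_jI_m$, where $\zeta_j=\alpha^{1/q}e^{2\pi\mathrm ij/q}$ and $0\le j<q$.
\item[Step 3.] Undo the transform and the scaling.
\end{description}
The scaling has a condition number below $1/\alpha$, which no longer depends on the mesh.

Outside the first two time levels, $\cW$ is a multiple of the identity. A product with $W_0$ needs
two solves with $L$. With $c=(1+\delta^2)^{1/2}$, the inverse is
\[
W_0^{-1}=\begin{bmatrix}c^2L^2&-L\\-L&L^2\end{bmatrix}
\big(I_2\otimes(cL-I_m)^{-1}(cL+I_m)^{-1}\big),
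\]
which needs four real SPD solves.

In total, one application of $\cM_\alpha^{-1}$ takes $\mathcal O(mn\log n)$ operations for the
transforms, $n$ shifted spatial solves in two parallel batches, six SPD solves and a fixed number
of products with $L$. If $K$ is diagonalized by the sine transform, the cost is
$\mathcal O(mn\log(mn))$, the same order as for $\cP_\alpha$. For other $K$, only linear solves
are needed, whereas the implementation of $\cP_\alpha$ in \cite{LinHon} uses the eigenvectors of
$K$.

\section{Examples}\label{sec:examples}

We evaluate our bounds for the two test problems of \cite{LinHon}, asking for a reduction of the
MINRES residual norm by $10^{-6}$. The numbers below are guarantees that follow from the theorems.
They are not measured iteration counts, and we report no experiments.

\begin{example}
The first problem has $a=1$ on the unit square, and \cite{LinHon} uses $\cP_\alpha$ with the
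empirically chosen value $\alpha=10^{-6}$. For this value, $2\gamma^2<10^{-6}$ whenever
$n\le6\cdot10^4$. Theorem~\ref{thm:abac} then guarantees at most four iterations, for every $h$ and
every right-hand side. Two iterations are reported in \cite{LinHon} for $n\le128$. By
Theorem~\ref{thm:sharp}, no such guarantee persists as $\tau,h\to0$ with $\alpha$ fixed.
\end{example}

\begin{example}
The second problem has a variable coefficient $a$. In \cite{LinHon}, the preconditioner is built
from the mean value of $a$, a case that \eqref{eq:LH} does not cover. The preconditioner
$\cM_\alpha$ can be built from the true matrix $K$, at the price of variable coefficient solves in
Step 2. Theorem~\ref{thm:main} then gives the bounds in Table~\ref{tab}.
\end{example}

\begin{table}[ht]
\centering
\caption{Iteration bounds for MINRES with $\cM_\alpha$, valid for all $\tau$, $h$, $T$ and $a$.}
\label{tab}
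\begin{tabular}{c|cccc}
\hline
$\alpha$&$10^{-3}$&$10^{-2}$&$10^{-1}$&$1/2$\\
$\eps$&$1/2$&$1/2$&$1/2$&$1/4$\\
$\eta$&$0.002$&$0.02$&$0.2$&$0.75$\\
\hline
Iterations at most&6&8&20&102\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

For the implicit leap-frog scheme with a symmetric positive semidefinite spatial matrix, the
preconditioner $\cM_\alpha$ gives a mesh-independent MINRES rate for every fixed $\alpha\in(0,1)$.
Its convergence factor per two iterations is at most $\alpha(1+2\eps)$, where $\eps$ may be any
number satisfying \eqref{eq:eta}. For the ABAC preconditioner of \cite{LinHon}, the choice
$\alpha\le\nu^2/(4\sqrt n)$ gives the rate $\nu$ on every spatial mesh, and the order $n^{-1/2}$ is
necessary under the assumptions of Theorem~\ref{thm:sharp}. The effects of rounding errors and of
inexact spatial solves remain to be analyzed.

\appendix
\section{Proof of Lemma \ref{lem:vw}}\label{app}

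Write $P_l=P_l(x)$ and $P_{-1}=0$. We use the bound $|P_l|\le1$, the recurrence
$(l+1)P_{l+1}=(2l+1)xP_l-lP_{l-1}$ \cite{Szego}, and the sharpened Bernstein inequality
\cite{Lorch}
\begin{equation}\label{eq:bern}
(2l+1)\sin\theta\,P_l(\cos\theta)^2\le\frac4\pi,\qquad l\ge0,\quad 0\le\theta\le\pi .
\end{equation}
Define
\[
Q_l=P_{l-1}-xP_l,\qquad E_l=Q_l^2+s^2P_l^2=P_{l-1}^2-2xP_{l-1}P_l+P_l^2 .
\]
Then $Q_0=-x$ and $E_0=1$. The recurrence says that $(l+1)(P_{l+1}-xP_l)=-lQ_l$. Hence
\[
E_{l+1}=(P_{l+1}-xP_l)^2+s^2P_l^2=\frac{l^2}{(l+1)^2}Q_l^2+s^2P_l^2 .
\]
It follows that $E_l$ is nonincreasing and $E_1=s^2$. In particular, $|Q_l|\le s$ for $l\ge1$. By
\eqref{eq:bern}, it also follows that
\[
(l+1)^2E_{l+1}-l^2E_l=(2l+1)s^2P_l^2\le\frac{4s}{\pi}.
\]
Summation gives $E_l\le4s/(\pi l)$ for $l\ge1$. Since $E_1\le s$ and $4/\pi<\sqrt2$, we have
$E_l\le s/\sqrt l$ for all $l\ge1$. By monotonicity,
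\begin{equation}\label{eq:Esum}
\sum_{l=0}^{n-1}E_{l+in}\le\sum_{l=0}^{n-1}E_l\le1+2s\sqrt n,\qquad i\ge0 .
\end{equation}

By \eqref{eq:S}, $v=\sum_lP_lZ^le_1$ and $w=\sum_lQ_lZ^le_1$. For $0\le l<n$ we have
$Z^{l+in}e_1=\alpha^ie_{l+1}$, and so
\[
v_{l+1}=\sum_{i\ge0}\alpha^iP_{l+in},\qquad w_{l+1}=\sum_{i\ge0}\alpha^iQ_{l+in}.
\]
Together with the bounds on $P_l$ and $Q_l$, this proves (a).

The triangle inequality for the vector $(w,sv)\in\mathbb R^{2n}$ and \eqref{eq:Esum} give
\[
\big(\|w\|_2^2+s^2\|v\|_2^2\big)^{1/2}
\le\sum_{i\ge0}\alpha^i\Big(\sum_{l=0}^{n-1}E_{l+in}\Big)^{1/2}
\le\frac{(1+2s\sqrt n)^{1/2}}{1-\alpha},
\]
which is (b).

Finally, put $U=(1-\alpha)^2\|v\|_2^2$. Part (a) gives $U\le n$, and part (b) gives
\[
(1-\alpha)^4\|v\|_2^2\|w\|_2^2\le U(1+2s\sqrt n-s^2U)=U+n-(\sqrt n-sU)^2\le2n .
\]
This proves (c). \qed

\end{document}
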